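\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\gup}{\overline\gamma}
\newcommand{\glo}{\underline\gamma}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The price of pileup in nonparametric estimation for shot-noise processes with a general impulse response}
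\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mark density of a shot-noise process of intensity $\lambda$ from $n$ low-frequency samples. The impulse response $h$ has unbounded support, so that all pulses pile up. For densities of smoothness $s$, we construct an estimator with $L^2$ risk at most $n^{-s/(2s+1+\lambda/\kappa)+o(1)}$, where $\kappa$ is the exponential rate at which the tail of $h$ can be predicted from its samples. This rate is bounded below in terms of a logarithmic capacity. For non-exponential completely monotone pulses, power laws included, the risk is therefore polynomial at every intensity, and pileup does not affect the minimax exponent if the capacity is zero. We also prove that pileup can degrade the exponent for all estimators. For $h(t)=(t+a)^d\e^{-\alpha t}$ with $d\notin\{0,1,2,\dots\}$ and large $\lambda$, the term added to $2s+1$ has exact order $\lambda/(1+\alpha)$, and it is equivalent to $\lambda/\alpha$ when both parameters grow. The lower bound rests on a Remez-type inequality for fractional splines.
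\end{abstract}

\section{Introduction}

In gamma spectrometry, each photon absorbed by the detector triggers a pulse of current with height proportional to the deposited energy. The quantity of interest is the distribution of these energies. At high count rates a pulse starts long before the earlier ones have died out. This overlap, called \emph{pileup}, distorts the measured spectrum \cite{Knoll}. We ask how much statistical accuracy it necessarily costs.

The current is described by the stationary shot-noise process
\[
X_t=\sum_k Y_k\,h(t-T_k),
\]
under the following assumptions.
\begin{itemize}
\item[(SN-1)] The times $T_k$ form a Poisson process on $\R$ with known intensity $\lambda>0$. The marks $Y_k$ are i.i.d.\ with density $\theta$ and independent of the times.
\item[(SN-2)] The impulse response $h$ is known, measurable, vanishes on $(-\infty,0]$, and satisfies $0\le h(t)\le C(1+t)^{-\beta}$ for $t>0$, with $\beta>1$.
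\end{itemize}
We observe $X_1,\dots,X_n$ and estimate $\theta$. Thus $\lambda$ is the mean number of photons between two samples.

Ilhe, Moulines, Roueff and Souloumiac \cite{IMRS} studied the pulse $h(t)=\e^{-\alpha t}$. For densities of Sobolev smoothness $s$, they state the bound $n^{-(2s-1)/(4s+2+4\lambda/\alpha)}\sqrt{\log n}$ in uniform norm. They attribute the term $\lambda/\alpha$ to pileup and conjecture that the rate is optimal. This raises two questions for general pulses. Can one still estimate at a polynomial rate when the pulse decays slowly? And does pileup really enter the minimax exponent, or only the exponent of a particular method?

The closest later results also invert the one-dimensional marginal law of the process. A numerical method based on splines is given in \cite{IRMS}. For L\'evy-driven moving averages, Belomestny, Panov and Woerner \cite{BPW} use a Mellin inversion, with deviation bounds that require exponentially decaying covariances. Logarithmic upper and lower bounds in the presence of a Gaussian component are given in \cite{BOP}. In the pure-jump case, polynomial upper bounds are obtained in \cite{KRSW,GRS}, using $m$-dependence or $\phi$-mixing. A different observation scheme, based on the busy periods of pulses of finite duration, is treated in \cite{MRST}. For $h(t)\sim t^{-\beta}$, the marginal characteristic function decays like $\exp(-c|u|^{1/\beta})$, and it falls below the sampling error at frequencies of order $(\log n)^\beta$. We know of no polynomial rate over Sobolev classes for such pulses. Nor do we know of a lower bound, valid for the whole dependent sample, whose exponent depends on the intensity.

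We obtain both. Write the minimax $L^2$ risk informally as $n^{-s/(2s+1+\gamma)}$, so that $\gamma=0$ corresponds to observing the marks directly. Our upper bound is $\gamma\le\lambda/\kappa(h)$, where $\kappa(h)$ measures how well the tail of $h$ can be predicted. It needs one more assumption.
\begin{itemize}
\item[(SN-3)] $h$ is positive and $C^\infty$ on $(0,2]$, and the derivative of $t\mapsto h(t+1)/h(t)$ does not vanish on $(0,1)$.
\end{itemize}
Under (SN-3), two samples of an isolated pulse determine its height and its arrival time. The condition on the derivative holds whenever $(\log h)''$ has no zero on $(0,2)$. It excludes the exponential pulse, which is doubly exceptional: height and arrival time cannot be separated, and the filter $X_{k+1}-\e^{-\alpha}X_k$ removes the past exactly. We make no claim on the optimal rate for that pulse.

Our main lower bound concerns the gamma and power-law pulses.
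\begin{itemize}
\item[(SN-4)] $h(t)=(t+a)^d\e^{-\alpha t}$ for $t>0$, with $a\ge0$, $\alpha\ge0$ and $d\ne0$. Moreover $a>0$ if $d<0$, and $d<-1$ if $\alpha=0$.
\end{itemize}
These pulses satisfy (SN-2) and (SN-3). We show that $\gamma=0$ if $d$ is a positive integer. For all other $d$,
\[
\frac{\lambda-C_0\log(2+\lambda)}{\alpha+C_0\sqrt{(2+\alpha)\log(2+\alpha)}}\ \le\ \gamma\ \le\ \frac{\lambda}{\alpha+\log4},
\]
with an absolute constant $C_0$. So the ratio $\lambda/\alpha$ singled out in \cite{IMRS} is asymptotically the exact price of pileup for these pulses, and yet the price stays finite at $\alpha=0$.

Section~\ref{sec:main} gives the inversion formula, the estimator and the risk bounds. Section~\ref{sec:ex} treats examples. Section~\ref{sec:tools} states the two inequalities behind the risk bounds. The proofs are in Section~\ref{sec:proofs}, and two auxiliary lemmas are in the appendix.

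\section{Main result}\label{sec:main}

Fix $s>1/2$ and $0<y_0<y_1$. Let $\theta_0$ be the density proportional to $\exp(-1/((y-y_0)(y_1-y)))$ on $(y_0,y_1)$, and fix $M>\|\theta_0\|_{H^s(\R)}$. We work over the class
\[
\Theta=\{\theta\text{ a density vanishing outside }[y_0,y_1]:\ \|\theta\|_{H^s(\R)}\le M\}.
\]

\subsection{Inversion formula}

For a polynomial $P(z)=\sum_jp_jz^j$, put
\[
Ph(t)=\sum_jp_jh(t+j),\qquad \|Ph\|_*=\sum_{k\ge0}\ \sup_{k<t\le k+1}|Ph(t)|.
\]
Let $\mathcal P_L$ be the set of real monic polynomials of degree $L$ with $|p_{L-1}|\le L$. It contains the coefficientwise real part of every monic polynomial of degree $L$ with zeros in the closed unit disc.

\begin{definition}
The \emph{prediction rate} of $h$ is
\[
\kappa(h)=\liminf_{L\to\infty}\Big(-\frac1L\log\inf_{P\in\mathcal P_L}\|Ph\|_*\Big)\in[0,\infty].
\]
\end{definition}

The idea of the estimator is as follows. A stretch of length $L$ contains no photon with probability $\e^{-\lambda L}$. After such a stretch, the contribution of all earlier pulses to the next two samples can be predicted to within about $\e^{-\kappa(h)L}$, and subtracted. This is a version of pileup rejection and pole-zero cancellation \cite{Knoll} in which the order of the filter grows like $\log n$.

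Assume (SN-1)--(SN-3) and $\kappa(h)>0$. Fix $0<\kappa<\kappa(h)$ and $0<\eta<1$, and set
\[
L=\Big\lfloor\frac{\log n}{\lambda+(2s+1)\kappa}\Big\rfloor,\qquad V=\e^{\kappa L},\qquad U=V^{1-\eta},\qquad \sigma=(\log L)^2 .
\]
For large $n$ we can choose $P\in\mathcal P_L$ with $\|Ph\|_*\le V^{-1}L^{-2}$. Define residuals and weights by
\[
Z_k=\sum_{j=0}^Lp_jX_{k-L+j},\qquad R_k=(Z_k,\ Z_{k+1}-p_{L-1}Z_k),\qquad w_k=\exp\Big(-\sigma\sum_{j=1}^LX_{k-j}\Big).
\]
The weights select the quiet stretches. We have $R_k=\sum_iY_i\,\bg(k-T_i)$ and $w_k=\exp(-\sigma\sum_iY_iH(k-T_i))$, where
\[
g(t)=Ph(t-L),\qquad \bg(t)=\big(g(t),\ g(t+1)-p_{L-1}g(t)\big),\qquad H(t)=\sum_{j=1}^Lh(t-j).
\]
For $t\le1$, we have $H(t)=0$ and $\bg(t)=\bh(t):=(h(t),h(t+1))$. We shall recover $\theta$ from the tilted characteristic function
\[
\varphi(u)=\E_\theta\big[w_0\,\e^{\ii u\cdot R_0}\big],\qquad u\in\R^2 .
\]

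By (SN-3), the map $(t,y)\mapsto y\bh(t)$ is a diffeomorphism from $(0,1)\times(0,\infty)$ onto an open cone $\mathcal C$ in the positive quadrant. Fix $\omega\in C_c^\infty(0,1)$ with integral one, and $\zeta\in C_c^\infty(0,\infty)$ equal to one on $[y_0,y_1]$. With $K_U(y)=\sin(Uy)/(\pi y)$, define $f:\R^2\to L^2(\R)$ by
\[
f(\pm y\bh(t))=\lambda^{-1}\omega(t)\zeta(y)K_U(\cdot-y),\qquad f=0\text{ outside }\mathcal C\cup(-\mathcal C),
\]
and let $\mathcal Ff(u)=\int f(x)\e^{-\ii u\cdot x}\dd x$.

Finally, we account for the few pulses that the weights fail to reject. Let $E$ be the set of $t\in(1,L+1]$ for which $\bg(t)=\pm r_t\bh(\tau_t)$ with some $r_t>0$ and $\tau_t\in(0,1)$. Define a known operator on $L^2(\R)$ by
\[
\mathcal Tq(x)=\zeta(x)\int_E\frac{\omega(\tau_t)}{r_t}\,\e^{-\sigma H(t)x/r_t}\,(q\mathbf 1_{[y_0,y_1]})(x/r_t)\dd t .
\]

\begin{prop}\label{prop:inv}
For large $n$, the norm of $\mathcal T$ on $L^2(\R)$ is at most $1/2$. Moreover, for all $\theta\in\Theta$, we have $\|\mathcal T\theta\|_{H^s}\le1$ and
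\begin{equation}\label{eq:inv}
K_U*(\theta+\mathcal T\theta)=\frac1{(2\pi)^2}\int_{\R^2}\mathcal Ff(u)\log|\varphi(u)|\dd u .
\end{equation}
\end{prop}
\begin{proof}See Section~\ref{sec:prelim}.\end{proof}

\subsection{Nonparametric estimation}

Let $n'=n-L-1$ and $\hat\varphi_n(u)=\frac1{n'}\sum_{L<k<n}w_k\e^{\ii u\cdot R_k}$. Fix a smooth $\chi:\R^2\to[0,1]$ that equals $1$ for $|u|\le1$ and $0$ for $|u|\ge2$. The estimator is
\[
\hat\theta_n=(I+\mathcal T)^{-1}\hat q_n,\qquad
\hat q_n=\frac1{(2\pi)^2}\int\mathcal Ff(u)\,\chi(u/V)\log\max\big(|\hat\varphi_n(u)|,1/n\big)\dd u .
\]
Exponential tilting is familiar in decompounding \cite{BG}, and estimation of a L\'evy measure through an empirical characteristic function is classical \cite{NR}.

Let $\mathcal R_n=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\E_\theta\|\tilde\theta-\theta\|_2$, where the infimum is over all estimators based on $X_1,\dots,X_n$. We define the \emph{pileup exponents} $\glo\le\gup\le\infty$ by
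\[
\liminf_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{s}{2s+1+\glo},\qquad
\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{s}{2s+1+\gup}.
\]

\begin{theorem}\label{thm:upper}
Assume (SN-1)--(SN-3), and let $0<\kappa<\kappa(h)$ and $0<\eta<1$. There is a constant $C$ such that, for all large $n$,
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat\theta_n-\theta\|_2\le C\,n^{-(1-\eta)s/(2s+1+\lambda/\kappa)} .
\]
In particular $\gup\le\lambda/\kappa(h)$.
\end{theorem}
\begin{proof}See Section~\ref{sec:upper}.\end{proof}

\begin{theorem}\label{thm:lower}
Assume (SN-1) and (SN-2).
\begin{itemize}
\item[(i)] We always have $\glo\ge0$.
\item[(ii)] There is an absolute constant $C_0$ such that, if (SN-4) holds and $d$ is not a positive integer, then
\[
\glo\ge\frac{\lambda-C_0\log(2+\lambda)}{\alpha+C_0\alpha^*},\qquad\text{where }\alpha^*=\sqrt{(2+\alpha)\log(2+\alpha)} .
\]
\end{itemize}
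\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

The two theorems and Proposition~\ref{prop:kappa}(iii) below give the following dichotomy.

\begin{coro}\label{cor:main}
Assume (SN-1) and (SN-4). If $d$ is a positive integer, then $\mathcal R_n=n^{-s/(2s+1)+o(1)}$ for every $\lambda$. Otherwise, with absolute constants $c,\lambda_0>0$,
\[
\frac{c\,\lambda}{1+\alpha}\le\glo\le\gup\le\frac{\lambda}{\alpha+\log4}\qquad\text{for }\lambda\ge\lambda_0,
\]
and both exponents equal $(1+o(1))\lambda/\alpha$ as $\min(\lambda,\alpha)\to\infty$.
\end{coro}

\begin{remark}
Sampling a given process with period $\Delta$ replaces $(\lambda,\alpha,a)$ by $(\lambda\Delta,\alpha\Delta,a/\Delta)$. If $\alpha>0$ and $d$ is not a positive integer, the minimax exponent thus converges to $s/(2s+1+\lambda/\alpha)$ as $\Delta\to\infty$. Large values of both parameters are natural in spectrometry: the simulations in \cite{IMRS} have $\lambda=100$ and $\alpha=80$ per sample.
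\end{remark}

\begin{remark}
These results concern exponents for noise-free samples, and we make no claim about constants or finite samples. Two questions remain open. We do not determine the exact exponent at a fixed pair $(\lambda,\alpha)$ when $d$ is not a positive integer. We also do not prove a converse to Theorem~\ref{thm:upper} for every pulse with $\kappa(h)<\infty$.
\end{remark}

\section{Examples}\label{sec:ex}

We write $\capa\Sigma$ for the logarithmic capacity of a compact set $\Sigma\subset\mathbb C$. A segment of length $\ell$ has capacity $\ell/4$, and a countable compact set has capacity zero \cite{Ransford}. Capacity plays a similar role in the prediction of deterministic stationary sequences, see \cite{BGT}.

\begin{prop}\label{prop:kappa}
Assume (SN-2), and let $t_0\ge0$.
\begin{itemize}
\item[(i)] Suppose that $h(t_0+t)=\int\e^{-xt}\mu(\mathrm dx)$ for $t>0$, where $\mu$ is a complex measure on $\{\re x>0\}$ with $\int(1+1/\re x)\,|\mu|(\mathrm dx)<\infty$. Let $\Sigma$ be the closure of $\{\e^{-x}:x\in\operatorname{supp}\mu\}$. Then $\kappa(h)\ge\log(1/\capa\Sigma)$.
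\item[(ii)] If $h$ extends holomorphically to a sector $|\arg(t-t_0)|<\vartheta$, on which it is $O(|t|^{-\beta})$, then $\kappa(h)>0$.
\item[(iii)] Under (SN-4), $\kappa(h)\ge\alpha+\log4$. If moreover $d$ is a positive integer, then $\kappa(h)=\infty$.
\end{itemize}
\end{prop}
\begin{proof}See Section~\ref{sec:exproofs}.\end{proof}

A completely monotone pulse satisfying (SN-2) falls under (i) with $\Sigma\subset[0,1]$. Unless it is a single exponential, it has $(\log h)''>0$ and so satisfies (SN-3). Hence
\[
\gup\le\lambda/\log4
\]
for all these pulses, including power laws and stretched exponentials. If $\Sigma$ is countable and (SN-3) holds, then $\glo=\gup=0$ at every intensity. This covers the usual detector pulse $\e^{-\alpha_1t}-\e^{-\alpha_2t}$, with $0<\alpha_1<\alpha_2$. In the other direction, a very small perturbation of the tail can rule out all polynomial rates.

\begin{prop}\label{prop:rough}
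There is a pulse $h(t)=(1+t)^{-2}+O(\e^{-\sqrt t})$ satisfying (SN-2) and (SN-3) for which $\glo=\infty$ whenever $\lambda>100$.
\end{prop}
\begin{proof}See Section~\ref{sec:exproofs}.\end{proof}

So the size of the tail does not determine the price of pileup. The following three pulses are all comparable to $(1+t)^{-2}$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Pulse & Pileup exponents for large $\lambda$\\
\hline
$\sum_{j\ge0}4^{-j}\exp(-2^{-j}t)$ & zero\\
$(1+t)^{-2}$ & between $c\lambda$ and $\lambda/\log4$\\
the pulse of Proposition~\ref{prop:rough} & infinite\\
\hline
\end{tabular}
\end{center}

\section{Error bounds for the tilted sample and lower bounds for filtered pulses}\label{sec:tools}

The first inequality controls the weighted empirical measure of the residuals. It requires no mixing condition.

\begin{theorem}\label{thm:var}
In the setting of Section~\ref{sec:main}, let $F$ map $\R^2$ into a separable Hilbert space, with $\|F\|\le1$ and Lipschitz constant at most $2V$. For large $n$, uniformly in $F$ and $\theta\in\Theta$,
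\[
\E_\theta\Big\|\frac1{n'}\sum_{L<k<n}w_kF(R_k)-\E_\theta[w_0F(R_0)]\Big\|^2\le\frac{CL^2\varphi(0)}n .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:var}.\end{proof}

The second inequality limits what any digital filter can do to a pulse. From here on, except in Sections~\ref{sec:prelim}--\ref{sec:upper}, the letter $L$ is a free parameter. Fix $B\ge1$ and $q>0$ with $h(t)=O(t^{-q})$. Let $\mathcal B$ be the convex set of finitely supported real sequences $(b_j)_{j\in\Z}$ such that
\[
b_0=1,\qquad\sum_j(1+|j|)^{-q}|b_j|\le B,
\]
and put $g_b(t)=\sum_jb_jh(t-j)$. Under (SN-4), the function
\[
G_b(t)=\e^{\alpha t}g_b(t)=\sum_{j<t}b_j\e^{\alpha j}(t+a-j)^d
\]
is, for $a=0$, a fractional spline \cite{UB}. We write $\log^-x=\max(0,-\log x)$.

\begin{theorem}\label{thm:remez}
Assume (SN-4), with $d$ not a positive integer. There are an absolute constant $C_1$ and a power of two $L_0=L_0(h,q,B)$ such that, for all $b\in\mathcal B$ and all powers of two $L\ge L_0$,
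\[
\int_L^{2L}\log^-|G_b(t)|\dd t\le C_1L^2\log(2+\alpha).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:remez}.\end{proof}

The inequality fails for positive integers $d$, because B-splines have compact support. As in Nazarov's proof of the Tur\'an lemma \cite{Nazarov}, we eliminate terms by differential operators and estimate logarithmic derivatives. The difficulty here is that $G_b$ is a different analytic function on each unit interval. We handle it by carrying out the elimination along a dyadic tree.

Now let $\Pi$ be a Poisson process on $\R$ with intensity $\lambda'$, and set
\[
W=\Big(\inf_{b\in\mathcal B}\ \sup_{T\in\Pi}|g_b(T)|\Big)^{-1}.
\]

\begin{coro}\label{cor:W}
Under the assumptions of Theorem~\ref{thm:remez}, there is an absolute constant $C_2$ such that $\E W^p<\infty$ whenever
\[
0<p<\frac{\lambda'-C_2\log(2+\lambda')}{\alpha+C_2\alpha^*}.
\]
\end{coro}
\begin{proof}See Section~\ref{sec:W}.\end{proof}

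\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:prelim}--\ref{sec:upper}, $n$ is large, and constants and $o(\cdot)$ terms are uniform over $\Theta$.

\subsection{Preliminary results and proof of Proposition~\ref{prop:inv}}\label{sec:prelim}

The choice of $P$, the bound $|p_{L-1}|\le L$ and (SN-2) give
\begin{equation}\label{eq:tails}
V\sum_{k>L}\sup_{(k,k+1]}|\bg|=o(1),\qquad
\sigma\sum_{k>L}\sup_{(k,k+1]}H\le C\sigma\sum_{j=1}^Lj^{1-\beta}=o(L).
\end{equation}
On $(1,2]$ we have $H(t)=h(t-1)>0$, and on $(2,L+1]$ we have $H\ge\min_{[1,2]}h>0$. Since $\sigma=(\log L)^2$,
\[
\delta_L:=\int_1^{L+1}\e^{-\sigma y_0H(t)/2}\dd t\longrightarrow0 .
\]
Let $\nu$ be the image of the measure $\lambda\e^{-\sigma yH(t)}\theta(y)\mathbf 1_{t>-1}\dd t\dd y$ under $(t,y)\mapsto y\bg(t)$. The exponential formula for Poisson processes gives
\[
\varphi(u)=\varphi(0)\e^{\Psi(u)},\qquad\Psi(u)=\int(\e^{\ii u\cdot x}-1)\,\nu(\mathrm dx),
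\]
and $-\log\varphi(0)=\lambda\iint(1-\e^{-\sigma yH(t)})\theta(y)\dd y\dd t\le\lambda L+o(L)$. Splitting the range of $t$ at $1$ and $L+1$, we obtain
\begin{equation}\label{eq:nu}
\int\min(1,V|x|)\,\nu(\mathrm dx)\le2\lambda+o(1),\qquad n\varphi(0)\ge V^{2s+1-o(1)} .
\end{equation}
In particular $|\Psi(u)|\le C(1+|u|/V)$.

The function $f$ is smooth and even. It is supported in a fixed compact set that does not contain $0$, and its derivatives of order $m$ satisfy
\begin{equation}\label{eq:f}
\sup_x\|\partial^mf(x)\|_2\le C_mU^{m+1/2}.
\end{equation}
Since $\log|\varphi(u)|=\log\varphi(0)+\int(\cos(u\cdot x)-1)\,\nu(\mathrm dx)$ and $f(0)=0$, Fourier inversion shows that the right side of \eqref{eq:inv} equals $\int f\dd\nu$. In this integral, the range $t\le0$ contributes nothing, since the first coordinate of $\bg$ vanishes there. The range $t>L+1$ contributes nothing, by \eqref{eq:tails}. The range $0<t<1$ gives $K_U*\theta$. The range $1<t\le L+1$ gives $K_U*\mathcal T\theta$, after the substitution $x=r_ty$. This proves \eqref{eq:inv}.

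Only values of $r_t$ in a fixed compact subset of $(0,\infty)$ contribute to $\mathcal T$. The corresponding dilations are uniformly bounded on $L^2$ and on $H^s$. On $[3y_0/4,\infty)$, the $m$th derivative of $y\mapsto\e^{-\sigma H(t)y}$ is bounded by $C_m\e^{-\sigma y_0H(t)/2}$. Hence $\|\mathcal T\|\le C\delta_L$ and $\|\mathcal T\theta\|_{H^s}\le C\delta_L$.\qed

\subsection{Proof of Theorem~\ref{thm:var}}\label{sec:var}

We use the Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{LP}. It bounds the variance of a square-integrable functional by the integral, against the intensity measure, of the mean squared change caused by adding one point. Applied to each coordinate, it extends to Hilbert spaces.

Adding a point $(T,y)$ multiplies $w_k$ by $\e^{-\sigma yH(k-T)}$ and adds $y\bg(k-T)$ to $R_k$. It therefore changes $w_kF(R_k)$ by at most $w_k\,m(k-T)$ in norm, where
\[
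m(t)=\min\big(2,\ y_1\sigma H(t)+2y_1V|\bg(t)|\big).
\]
The function $m$ vanishes for $t\le-1$, so \eqref{eq:tails} gives $\sum_{k\in\Z}\sup_{(k,k+1]}m\le CL$. Also $\E w_k^2\le\E w_k=\varphi(0)$. By Minkowski's inequality, the variance is at most
\[
\frac{\lambda\varphi(0)}{n'^2}\int\Big(\sum_{L<k<n}m(k-T)\Big)^2\dd T\le\frac{CL^2\varphi(0)}{n}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

By Proposition~\ref{prop:inv}, $\|\hat\theta_n-\theta\|_2\le2\|\hat q_n-q\|_2$, where $q=\theta+\mathcal T\theta$. Put $\varepsilon_n=\hat\varphi_n/\varphi-1$. For $|u|\le2V$, Theorem~\ref{thm:var} and \eqref{eq:nu} give
\[
|\varphi(u)|\ge2/n,\qquad\E|\varepsilon_n(u)|^2\le\frac{CL^2}{n\varphi(0)}\le V^{-2s-1+o(1)} .
\]
For these $u$, write
\[
\log\max(|\hat\varphi_n|,1/n)=\log|\varphi|+\re\varepsilon_n+\varrho_n .
\]
If $|\varepsilon_n|\le1/2$, the maximum equals $|\hat\varphi_n|$, and $|\varrho_n|\le|\varepsilon_n|^2$. Otherwise $|\varrho_n|\le\log n+|\varepsilon_n|$. In both cases $|\varrho_n|\le C|\varepsilon_n|^2\log n$. By \eqref{eq:inv}, $\hat q_n-q$ is the sum of the four terms below.

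\emph{Smoothing bias.} Since $\|q\|_{H^s}\le M+1$, we have $\|K_U*q-q\|_2\le CU^{-s}$.

\emph{Truncation bias.} This is $(2\pi)^{-2}\int\mathcal Ff(u)(\chi(u/V)-1)\log|\varphi(u)|\dd u$. By \eqref{eq:f}, its norm is at most
\[
C_m\int_{|u|>V}U^{m+1/2}|u|^{-m}(L+|u|/V)\dd u\le C_mLV^{5/2-\eta m},
\]
which is $O(U^{-s})$ for $m$ large enough.

\emph{Remainder.} This is $(2\pi)^{-2}\int\mathcal Ff(u)\chi(u/V)\varrho_n(u)\dd u$. The Cauchy--Schwarz inequality and Plancherel's identity give $\int_{|u|\le2V}\|\mathcal Ff(u)\|_2\dd u\le CVU^{1/2}$. The expected norm of the remainder is thus at most $V^{-2s+1/2+o(1)}$, which is $O(U^{-s})$ because $s>1/2$.

\emph{Linear term.} This is the real part of
\[
\frac1{\varphi(0)}\Big(\frac1{n'}\sum_{L<k<n}w_kF(R_k)-\E[w_0F(R_0)]\Big),
\]
where
\[
F(x)=\frac1{(2\pi)^2}\int\mathcal Ff(u)\chi(u/V)\e^{-\Psi(u)}\e^{\ii u\cdot x}\dd u .
\]
Consider the Banach algebra of Fourier transforms of finite measures, normed by total variation. In this algebra, $u\mapsto\chi(u/2V)(\e^{\ii u\cdot x}-1)$ has norm at most $C\min(1,V|x|)$. By \eqref{eq:nu}, $\chi(u/2V)\Psi(u)$ has bounded norm. The same then holds for
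\[
\chi(u/V)\e^{-\Psi(u)}=\chi(u/V)\exp\big(-\chi(u/2V)\Psi(u)\big).
\]
So $F$ is the convolution of $f$ with a measure of bounded total variation. By \eqref{eq:f}, $F$ is bounded by $CU^{1/2}$ and has Lipschitz constant at most $CU^{3/2}$. Theorem~\ref{thm:var} now bounds the expected norm of the linear term by
\[
C\big(UL^2/(n\varphi(0))\big)^{1/2}\le V^{-s+o(1)}=O(U^{-s}).
\]

The risk is therefore $O(U^{-s})$. Since $V\asymp n^{1/(2s+1+\lambda/\kappa)}$, this is the stated bound. Letting $\eta\downarrow0$ and $\kappa\uparrow\kappa(h)$ gives $\gup\le\lambda/\kappa(h)$.\qed

\subsection{Proof of Theorem~\ref{thm:remez}}\label{sec:remez}

In this proof $C$ denotes absolute constants, $C'$ denotes constants depending on $(h,q,B)$, and $L$ is a large power of two. Put
\[
c_j=b_j\e^{\alpha j},\qquad t_j=t+a-j,\qquad N=(2\alpha+5)L,
\]
so that $G_b(t)=\sum_{j<t}c_jt_j^d$. We have $c_0=1$, and
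\[
\sum_{j\le0}|c_j|(1+|j|)^d\le C',\qquad \sum_{0<j\le2L}|c_j|\le C'L^q\e^{2\alpha L}.
\]
Let $t$ be complex with $|t|\le3L$ and $\re t\ge L/2$. If $0<\rho\le1$ and $l\le2L$ is an integer with $\re t-l\ge\rho$, it follows that
\begin{equation}\label{eq:size}
\sum_{j\le l}|c_j|\,|t_j|^d\le\rho^{-|d|}\e^{(2\alpha+1)L}.
\end{equation}

For an interval $J$ of length $D$, let $\av_J$ denote the average over $J$. Let $\Omega_J$ be the open disc of radius $D$ centred at the midpoint of $J$. For $t\in J$, put
\[
\mathcal D_mF(t)=\max_{0\le r\le m}D^r|F^{(r)}(t)|/r! .
\]
Lemma~\ref{lem:logder} bounds $\av_J\log^-|F|$ in terms of $\av_J\log^-\mathcal D_mF$. We apply it at every scale, going from $L$ downwards.

\paragraph{Step 1: elimination of terms.}
Let $F(t)=\sum_jf_jt_j^{d'}$ be a finite sum, with $d'\notin\{0,1,2,\dots\}$. Let $Q(z)=\sum_{r\le m}q_rz^r$, where the $q_r$ may depend on $t$, and put $\|Q\|=\sum_r|q_r|$. Then
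\begin{equation}\label{eq:elim}
\sum_jf_jt_j^{d'}Q(D/t_j)=\sum_{r\le m}\frac{q_rD^rF^{(r)}(t)}{d'(d'-1)\cdots(d'-r+1)} .
\end{equation}
If $d'\le-1$, the right side is at most $\|Q\|\,\mathcal D_mF(t)$ in modulus. For other $d'$, the same holds up to a factor depending on $d'$ and $m$. We use products of the factors
\[
Q_i(z)=1-t_iz/D,\qquad\text{for which}\qquad Q_i(D/t_j)=(i-j)/t_j .
\]
Thus $Q_i$ removes the term $j=i$.

\paragraph{Step 2: one analytic function for each dyadic interval.}
Fix a power of two $D_0\ge\max(2,a,|d|+1)$. Let $J=[kD,(k+1)D)\subset[L,2L)$ be a dyadic interval with $D\ge D_0$. Let $I_J$ be the set of the $2D$ integers in $((k-1)D,(k+1)D]$, and put
\[
F_J(t)=\sum_{j\le(k-1)D}c_jt_j^d\prod_{i\in I_J}\frac{i-j}{t_j}.
\]
This is a sum as in Step 1, with $d'=d-2D\le-1$. For $t\in\Omega_J$, and $i,j$ as in the sum, we have $\re t-j\ge D/2$ and $|t-i|\le5D/2$. Hence $|i-j|\le6|t_j|$. By \eqref{eq:size}, $F_J$ is holomorphic on $\Omega_J$ and bounded there by $6^{2D}\e^{(2\alpha+1)L}\le\e^N$.

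Suppose that $D<L$, and let $J'$ be the dyadic parent of $J$. Then $I_J\subset I_{J'}$, and the indices $j$ that occur in $F_J$ but not in $F_{J'}$ lie in $I_{J'}\setminus I_J$. So \eqref{eq:elim}, with $F=F_J$ and $Q=\prod_{i\in I_{J'}\setminus I_J}Q_i$, produces exactly $F_{J'}$. For $t\in J$ and these $i$, we have $|t_i|\le5D$. Therefore
\begin{equation}\label{eq:parent}
|F_{J'}|\le6^{2D}\,\mathcal D_{2D}F_J\quad\text{on }J .
\end{equation}

\paragraph{Step 3: the largest interval.}
Let $J=[L,2L)$. Apply \eqref{eq:elim} to $F_J$ with
\[
Q(z)=(t_0z/L)^{24L}\prod_{i=-L}^{-1}Q_i(z),\qquad\text{where }t_0=t+a .
\]
For $t\in J$, this polynomial has degree $25L$ and $\|Q\|\le3^{24L}5^L\le\e^{28L}$. The left side of \eqref{eq:elim} becomes
\[
\sum_{j\le0}c_jt_j^d\Big(\frac{t_0}{t_j}\Big)^{24L}\prod_{\substack{-L\le i\le2L\\ i\ne0}}\frac{i-j}{t_j}.
\]
The terms with $-L\le j\le-1$ vanish. Since $L\le t_0\le3L$, the term $j=0$ has modulus
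\[
t_0^d\,\frac{L!\,(2L)!}{t_0^{3L}}\ge t_0^d\Big(\frac4{27\e^3}\Big)^L\ge\e^{-5L}.
\]
For $j<-L$, we have $0<(i-j)/t_j\le3/2$ and $t_0/t_j\le3/4$. These terms contribute at most
\[
C'L^{|d|}(3/2)^{3L}(3/4)^{24L}\le\e^{-5.5L}.
\]
The whole sum thus has modulus at least $\e^{-6L}$, and so $\mathcal D_{25L}F_J\ge\e^{-34L}$ on $J$. Lemma~\ref{lem:logder} yields
\begin{equation}\label{eq:top}
\av_J\log^-|F_J|\le CL\log(2+\alpha).
\end{equation}

\paragraph{Step 4: descent.}
For $D=2^{-l}L\ge D_0$, put
\[
x_l=L^{-2}\sum_{|J|=D}\int_J\log^-|F_J| .
\]
Let $l\ge1$. By \eqref{eq:parent}, Lemma~\ref{lem:logder} applies to $F_J$ with $m=2D$ and $u=\av_J\log^-|F_{J'}|+4D$. The mean of these values of $u$ over all $J$ is $x_{l-1}L+4D$. By concavity of the logarithm,
\[
x_lL\le x_{l-1}L+4D+CD\log\Big(2+\frac{N+x_{l-1}L+4D}{2D}\Big).
\]
Hence $x_l\le x_{l-1}+C2^{-l}\big(l+\log(2+\alpha)+x_{l-1}\big)$. The product $\prod_l(1+C2^{-l})$ and the sum $\sum_ll2^{-l}$ converge. Together with \eqref{eq:top}, this gives $x_l\le C\log(2+\alpha)$ for all these $l$.

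\paragraph{Step 5: return to $G_b$.}
Let $|J|=D_0$, and let $l$ be an integer with $(l,l+1)\subset J$. On this unit interval, $G_b$ coincides with $F(t)=\sum_{j\le l}c_jt_j^d$. Split the interval into the pieces $J_v=[l+2^{-v},l+2^{1-v})$, $v\ge1$. By \eqref{eq:size}, $F$ is holomorphic on $\Omega_{J_v}$ and bounded there by $\e^{N+C'v}$.

Apply \eqref{eq:elim} on $J_v$ with $d'=d$ and $Q=\prod_{i\in I_J}Q_i$. This is the only place where we use $d\notin\{0,1,2,\dots\}$. The left side is $F_J$, so $|F_J|\le\e^{C'v}\mathcal D_{2D_0}F$ on $J_v$. Lemma~\ref{lem:logder}, with the fixed order $m=2D_0$, now gives
\[
\av_{J_v}\log^-|G_b|\le2\av_{J_v}\log^-|F_J|+C'(v+\log L).
\]
Multiply by $2^{-v}$, and sum over $v$, $l$ and $J$. By Step 4,
\[
\int_L^{2L}\log^-|G_b|\le CL^2\log(2+\alpha)+C'L\log L .
\]
The last term is absorbed for large $L$.\qed

\subsection{Proof of Corollary~\ref{cor:W}}\label{sec:W}

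Taking $C_2$ large, we may assume that $\lambda'\ge1$. Put $\delta=\alpha^*/(2+\alpha)<1$ and $A=4C_1\alpha^*$. Let $L$ be a large integer and $\epsilon=\e^{-AL}$. We check the two conditions of Lemma~\ref{lem:helly} for $\{G_b:b\in\mathcal B\}$ on $[0,L]$.

Summing Theorem~\ref{thm:remez} over dyadic intervals gives $\int_{L_0}^L\log^-|G_b|\le\frac43C_1L^2\log(2+\alpha)$. By Markov's inequality,
\[
|\{t\in[0,L]:|G_b(t)|\le\epsilon\}|\le L_0+\delta L/3\le\delta L/2 .
\]
So condition (a) holds with $\ell=(1-\delta/2)L$.

Next, the sum of the terms of $G_b$ with $j<-3L$ is holomorphic on $|t|\le2L$ and bounded there by $C'\e^{-2\alpha L}$. On $[0,L]$, it is within $C'\e^{-2\alpha L}2^{-m}$ of its Taylor polynomial of degree $m$. As $A-2\alpha$ is bounded above by an absolute constant, a degree $m\le CL$ makes this error at most $\epsilon/4$. The remaining terms lie in a fixed space of dimension at most $4L$. So condition (b) holds with dimension at most $CL$, where $C$ is absolute.

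If $W>4\e^{(\alpha+A)L}$, then some $G_b$ is bounded by $\epsilon/4$ on $\Pi\cap[0,L]$. The lemma gives
\[
\PP\big(W>4\e^{(\alpha+A)L}\big)\le\exp\big(-L\,[\lambda'(1-\delta/2)-C\log\lambda'-1]\big).
\]
Hence $\E W^p<\infty$ if $p(\alpha+A)$ is smaller than the expression in square brackets. Divide this condition by $1-\delta/2$, and note that
\[
\frac{\alpha+A}{1-\delta/2}\le(1+\delta)(\alpha+A)\le\alpha+(1+8C_1)\alpha^* .
\]
The result follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We treat most of the photons as a background that hides the marks of the others. Let $\Pi$ be a Poisson process with intensity $\lambda'\in(0,\lambda)$. Put $\ba(t)=(h(k-t))_{1\le k\le n}\in\R^n$ and
\[
\Lambda_n(t)=\sup\Big\{|c\cdot\ba(t)|:\ c\in\R^n,\ \sum_{T\in\Pi}(c\cdot\ba(T))^2\le1\Big\}\in[0,\infty].
\]
The next two propositions use only (SN-1) and (SN-2).

\begin{prop}\label{prop:reduction}
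Let $p\ge0$. Suppose that $\E|\{t:\Lambda_n(t)>V\}|\le CnV^{-p}$ for all $n\ge1$ and $V\ge1$. Then $\glo\ge p$. The hypothesis always holds for $p=0$.
\end{prop}

\begin{proof}
\emph{A trace bound.} Let $\mathbf G=\sum_{T\in\Pi}\ba(T)\ba(T)^\top$, with pseudo-inverse $\mathbf G^+$. For $T\in\Pi$, we have
\[
\ba(T)^\top\mathbf G^+\ba(T)=\sup_c\frac{(c\cdot\ba(T))^2}{c^\top\mathbf Gc}=\frac{\Lambda^2}{1+\Lambda^2}.
\]
Here $0/0=0$, $\Lambda$ is $\Lambda_n(T)$ computed from $\Pi\setminus\{T\}$, and the last ratio is $1$ if $\Lambda=\infty$. The sum over $T$ is the rank of $\mathbf G$, which is at most $n$. The Mecke formula \cite[Chapter~4]{LP} gives
\begin{equation}\label{eq:trace}
\E\int\min(1,\Lambda_n(t)^2)\dd t\le2n/\lambda' .
\end{equation}
This proves the last assertion.

\emph{The hypotheses.} Fix $\eta\in(0,1)$, and put $U=n^{1/(2s+1+(1-\eta)p)}$ and $V=U^{1-\eta}$. Fix an integer $m\ge2$ such that $n(V/U)^m\to0$. Let $\psi$ be the $m$th derivative of a nonzero function in $C_c^\infty(0,1)$. Let $[y_*,y_*+\ell]$ be the middle third of $[y_0,y_1]$, and $N=\lfloor\ell U\rfloor$. For $\xi\in\{0,1\}^N$, define
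\[
\vartheta_\xi(y)=\theta_0(y)+\epsilon U^{-s}\sum_{l=0}^{N-1}\xi_l\,\psi(U(y-y_*)-l),\qquad
\theta_\xi=\frac{\lambda'\theta_0+(\lambda-\lambda')\vartheta_\xi}\lambda .
\]
Interpolation between integer orders gives $\|\vartheta_\xi-\theta_0\|_{H^s}\le C\epsilon$. For a small fixed $\epsilon$, we thus have $\vartheta_\xi\ge\theta_0/2$ and $\vartheta_\xi,\theta_\xi\in\Theta$.

Let $P_\xi$ be the law of $X=(X_1,\dots,X_n)$ under $\theta_\xi$. We generate it by superposing two independent marked Poisson processes: the background $\Pi$, with marks of density $\theta_0$, and a process $\Pi'$ of intensity $\lambda-\lambda'$, with marks of density $\vartheta_\xi$. Call a point $T\in\Pi'$ \emph{hidden} if $\Lambda_n(T)\le V$. Let $\tilde P_\xi$ be the law of $X$ when the hidden points receive marks of density $\theta_0$ instead.

\emph{Changing one hidden mark.} Condition on $\Pi$ and $\Pi'$, and let $T$ be hidden, with mark $Y$. Then $\ba(T)$ lies in the range of $\mathbf G$, and $\Lambda_n(T)^2=\ba(T)^\top\mathbf G^+\ba(T)$. Approximating $\mathbf G$ by a finite partial sum with the same range, we find $T_1,\dots,T_r\in\Pi$ and $v\in\R^r$ with
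\[
\ba(T)=\sum_jv_j\ba(T_j),\qquad|v|_2\le2\Lambda_n(T).
\]
Condition also on all marks except those of $T,T_1,\dots,T_r$. For a Borel set $S$, the probability that $X\in S$ given $Y=y$ has the form
\[
\Phi(y)=\int\mathbf 1_S\Big(x_0+\sum_jz_j\ba(T_j)\Big)\prod_j\theta_0(z_j-yv_j)\dd z .
\]
With $\zeta_1,\dots,\zeta_r$ i.i.d.\ of density $\theta_0$, differentiation and the Cauchy--Schwarz inequality give
\[
|\Phi^{(m)}(y)|^2\le\E\Big(\sum_{m_1+\dots+m_r=m}m!\prod_j\frac{v_j^{m_j}}{m_j!}\,\frac{\theta_0^{(m_j)}}{\theta_0}(\zeta_j)\Big)^2 .
\]
For $k\ge1$, the variable $(\theta_0^{(k)}/\theta_0)(\zeta_j)$ is centred and square-integrable. When the square is expanded, only pairs of multi-indices with the same support contribute. So every $v_j$ that occurs has exponent at least two. Since $\sum_j|v_j|^k\le|v|_2^k$ for $k\ge2$, we obtain $|\Phi^{(m)}|\le C_m|v|_2^m$, with $C_m$ independent of $r$.

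Now $\vartheta_\xi-\theta_0$ is the $m$th derivative of a smooth compactly supported function whose $L^1$ norm is at most $CU^{-m}$. We integrate by parts $m$ times. It follows that changing the density of $Y$ from $\vartheta_\xi$ to $\theta_0$ changes the law of $X$ by at most $C(\Lambda_n(T)/U)^m$ in total variation.

\emph{Changing all hidden marks.} We change them one at a time. The resulting samples converge almost surely, because $\sum_{T\in\Pi'}|\ba(T)|<\infty$, and total variation is lower semicontinuous under weak convergence. Averaging over the times and using \eqref{eq:trace}, we get
\[
\|P_\xi-\tilde P_\xi\|_{\rm TV}\le CU^{-m}\,\E\int\Lambda_n(t)^m\mathbf 1_{\Lambda_n(t)\le V}\dd t\le Cn(V/U)^m\longrightarrow0 .
\]

\emph{Conclusion.} Under $\tilde P_\xi$, only the marks of the points of $\Pi'$ that are not hidden depend on $\xi$. Their expected number is at most $CnV^{-p}$. If $\xi$ and $\xi'$ differ in one coordinate, then $\mathrm{KL}(\vartheta_\xi,\vartheta_{\xi'})\le C\epsilon^2U^{-2s-1}$. Hence
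\[
\mathrm{KL}(\tilde P_\xi,\tilde P_{\xi'})\le C\epsilon^2nV^{-p}U^{-2s-1}=C\epsilon^2 .
\]
For small $\epsilon$ and large $n$, Pinsker's inequality gives $\|P_\xi-P_{\xi'}\|_{\rm TV}\le1/2$ for all such pairs. By Assouad's lemma \cite[Theorem~2.12]{Tsybakov}, every estimator of $\xi$ then has expected Hamming loss at least $N/4$ for some $\xi$.

Given an estimator $\tilde\theta$, let $\theta_{\hat\xi}$ be a nearest hypothesis in $L^2$, and let $\rho\le N$ be the Hamming distance from $\hat\xi$ to $\xi$. Then
\[
\|\tilde\theta-\theta_\xi\|_2\ge\tfrac12\|\theta_{\hat\xi}-\theta_\xi\|_2=cU^{-s-1/2}\sqrt\rho\ge cU^{-s-1/2}\rho/\sqrt N .
\]
Thus $\mathcal R_n\ge c'U^{-s}$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{prop}\label{prop:moments}
Let $p>0$ and $p_1=\min(p,1)$. Suppose that $h(t)=O(t^{-q})$ with $qp_1>1$. Choose $B$ so large that the numbers $\rho_j=B^{-1}(1+|j|)^{-q}$ satisfy $\sum_{j\in\Z}\rho_j^{p_1}\le1/2$. If $\E W^p<\infty$ for these $q,B$ and some $\lambda'<\lambda$, then $\glo\ge p$.
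\end{prop}

\begin{proof}
For $k\in\Z$, define $W_k$ as $W$, with $k-\Pi$ in place of $\Pi$. Each $W_k$ has the law of $W$. Let $c$ be admissible in the definition of $\Lambda_n$, extended by zero to $\Z$. If $c_k\ne0$, put $b_j=c_{k-j}/c_k$, so that $c\cdot\ba(t)=c_kg_b(k-t)$. If $b\in\mathcal B$, then $|c_k|\le W_k$. Otherwise $|c_k|<\sum_j\rho_j|c_{k-j}|$. In all cases,
\[
|c_k|\le W_k+(\rho*|c|)_k .
\]
Since $c$ is bounded and $\sum_j\rho_j\le1/2$, iteration gives $|c_k|\le\Gamma_k:=\sum_{l\ge0}\sum_j(\rho^{*l})_jW_{k-j}$. Hence $\Lambda_n(t)\le\sum_{k=1}^n\Gamma_kh(k-t)$.

The functional $Z\mapsto(\E|Z|^p)^{p_1/p}$ is subadditive. It follows that $\sup_k\E\Gamma_k^p<\infty$, and then that
\[
\E\Lambda_n(t)^p\le C\Big(\sum_{k=1}^nh(k-t)^{p_1}\Big)^{p/p_1}\le C\sum_{k=1}^nh(k-t)^{p_1}.
\]
The last step holds because the sum is bounded. The integral of the right side over $t$ is at most $Cn$. Markov's inequality and Proposition~\ref{prop:reduction} conclude the proof.
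\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) is Proposition~\ref{prop:reduction} with $p=0$. For part (ii), put
\[
\gamma_*=\frac{\lambda-C_2\log(2+\lambda)}{\alpha+C_2\alpha^*}.
\]
If $0<p<\gamma_*$, Corollary~\ref{cor:W} gives $\E W^p<\infty$ for some $\lambda'<\lambda$ and all admissible $q,B$. If $\alpha>0$, we may take $q$ as large as we wish, and Proposition~\ref{prop:moments} gives $\glo\ge\gamma_*$. If $\alpha=0$, we take $q=-d>1$ and $p\ge1$, and reach the same conclusion provided that $\gamma_*>1$. It remains to choose $C_0\ge C_2$ so large that $\lambda>C_0\log(2+\lambda)$ forces $\gamma_*>1$ when $\alpha=0$. If $\lambda\le C_0\log(2+\lambda)$, the claim follows from (i).
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:kappa} and~\ref{prop:rough}}\label{sec:exproofs}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(i) By the Fekete--Szeg\H o theorem \cite[Section~5.5]{Ransford}, there are monic polynomials $F_m$ of degree $m$, with zeros in $\Sigma$, such that $(\max_\Sigma|F_m|)^{1/m}\to\capa\Sigma$. Let $l=\lceil t_0\rceil$, and let $P$ be the coefficientwise real part of $z^lF_{L-l}(z)$. Then $P\in\mathcal P_L$. Since $h$ is real,
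\[
\|Ph\|_*\le\max_\Sigma|F_{L-l}|\int\frac{|\mu|(\mathrm dx)}{1-\e^{-\re x}} .
\]

(ii) Take $P(z)=z^{L-m}(z-1)^m$, with $m=\lfloor\epsilon L\rfloor$ and $\epsilon\le1/2$. Cauchy's inequality gives a constant $c>0$ such that, for $t>0$ and large $L$,
\[
|Ph(t)|\le\sup_{x\ge t+L/2}|h^{(m)}(x)|\le C\,m!\,(cL)^{-m}(t+L)^{-\beta}\le C(\epsilon/c)^m(t+L)^{-\beta}.
\]
It suffices to take $\epsilon<c$.

(iii) If $d<0$, then $h$ is completely monotone with $\Sigma=[0,\e^{-\alpha}]$, and (i) applies. If $d>0$, then $\alpha>0$, and we use Hankel's formula
\[
x^d=\frac{\Gamma(d+1)}{2\pi\ii}\int\e^{zx}z^{-d-1}\dd z,\qquad x>0,
\]
on a contour that goes around the negative half-line at distance $\epsilon<\alpha$. This represents $h$ as in (i), with $t_0=1$. The set $\Sigma$ lies in a neighbourhood of $[0,\e^{-\alpha}]$ that shrinks as $\epsilon\downarrow0$. Capacity is continuous along decreasing sequences of compact sets, so $\kappa(h)\ge\alpha+\log4$. Finally, if $d$ is a positive integer and $L>d$, then $P(z)=(z-\e^{-\alpha})^L$ gives $Ph=0$ on $(0,\infty)$.
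\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $r_k(t)\in\{0,1\}$ be the $k$th binary digit of the fractional part of $t$. For $t>0$, put
\[
h(t)=(1+t)^{-2}+\sum_{k\ge3}\e^{-\sqrt k}\,r_k(t)\mathbf 1_{[k,k+1)}(t).
\]
Then (SN-2) and (SN-3) hold. Take $q=2$, $\lambda'=100$, and $B$ as in Proposition~\ref{prop:moments} with $p_1=1$. For $b\in\mathcal B$ and $k<t<k+1$,
\[
g_b(t)=\sum_{j\le k}b_j(1+t-j)^{-2}+\sum_{j\le k-3}b_j\e^{-\sqrt{k-j}}\,r_{k-j}(t).
\]
Let $k$ be large. Flipping the $k$th digit of $t$ preserves Lebesgue measure. It changes the first sum by $O(k^22^{-k})$ and the second by exactly $\pm\e^{-\sqrt k}$. So $|g_b|>\e^{-\sqrt k}/4$ on at least half of $(k,k+1)$. For large integers $L$, condition (a) of Lemma~\ref{lem:helly} therefore holds with $\epsilon=\e^{-\sqrt L}/4$ and $\ell=L/3$.

Consider the terms with $j<-3L$ on $[0,L]$. Those of the second sum contribute $o(\epsilon)$. Those of the first sum add up to within $O(2^{-L})$ of a Taylor polynomial of degree $L$. So condition (b) holds with dimension at most $6L$, and
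\[
\PP\big(W>16\e^{\sqrt L}\big)\le100^{6L}\e^{L-100L/3}\le\e^{-L}.
\]
All moments of $W$ are thus finite, and Proposition~\ref{prop:moments} gives $\glo=\infty$.
\end{proof}

\appendix
\section{Useful lemmas}

The first lemma is a form of the classical lemma on the logarithmic derivative, with explicit dependence on the order. The notation is that of Section~\ref{sec:remez}.

\begin{lemma}\label{lem:logder}
Let $F$ be holomorphic on $\Omega_J$ with $|F|\le\e^N$, where $N\ge0$. Let $m\ge1$, and suppose that $\av_J\log^-\mathcal D_mF\le u<\infty$. Then, with an absolute constant $C$,
\[
\av_J\log^-|F|\le u+Cm\log\Big(2+\frac{N+u}m\Big).
\]
\end{lemma}

\begin{proof}
After rescaling, $J=[-1/2,1/2]$ and $\Omega_J$ is the unit disc. For $x\in J$ and $\rho\le1/4$, put $F_\rho^*(x)=\max_{|z-x|\le\rho}|F(z)|$. Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
\mathcal D_mF(x)\le\rho^{-m}F_\rho^*(x).
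\end{equation}
Put $S=N+u+3m$. Some $x\in J$ has $\mathcal D_mF(x)\ge\e^{-u}$. By \eqref{eq:cauchy} with $\rho=1/8$, there is a point $z_0$ with $|z_0|\le5/8$ and $N-\log|F(z_0)|\le S$.

Let $z_1,\dots,z_k$ be the zeros of $F$ in $|z|\le7/8$. Dividing out their Blaschke factors, we can write
\[
N-\log|F(z)|=\sum_{i=1}^k\log\Big|\frac{1-\bar z_iz}{z-z_i}\Big|+\phi(z),
\]
where $\phi\ge0$ is harmonic on $|z|<7/8$. At $z_0$, each term of the sum is at least a positive absolute constant. Hence $k\le CS$ and $\phi(z_0)\le S$. Harnack's inequality then gives $|\nabla\phi|\le CS$ on $|z|\le3/4$. On this disc, the gradient of $\log|1-\bar z_iz|$ is at most $4$. Therefore
\[
\log\frac{F_\rho^*(x)}{|F(x)|}\le CS\rho+\sum_{i=1}^k\log\Big(1+\frac\rho{|x-z_i|}\Big).
\]
Since $\log(1+y)\le\sqrt y$, the average of the right side over $J$ is at most $CS\sqrt\rho$. With \eqref{eq:cauchy}, we obtain
\[
\av_J\log^-|F|\le u+m\log(1/\rho)+CS\sqrt\rho .
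\]
Take $\rho=(m/S)^2\le1/9$.
\end{proof}

The second lemma adapts to Poisson processes the support-constraint argument of scenario optimization \cite{CC}.

\begin{lemma}\label{lem:helly}
Let $\mathcal G$ be a convex set of bounded measurable functions on $[0,L]$, and let $\epsilon,\ell>0$. Suppose that
\begin{itemize}
\item[(a)] $|\{t:|G(t)|>\epsilon\}|\ge\ell$ for every $G\in\mathcal G$;
\item[(b)] there is an $m$-dimensional space $\mathcal E$ of bounded measurable functions such that every $G\in\mathcal G$ is uniformly within $\epsilon/4$ of an element of $\mathcal E$.
\end{itemize}
If $\Pi$ is a Poisson process on $[0,L]$ with intensity $\lambda'\ge1$, then
\[
\PP\big(\exists\,G\in\mathcal G:\ |G|\le\epsilon/4\text{ on }\Pi\big)\le(\lambda')^m\e^{L-\lambda'\ell}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed convex set of those $f\in\mathcal E$ whose uniform distance from $\mathcal G$ is at most $\epsilon/4$. Every $f\in\mathcal K$ satisfies $|\{|f|>\epsilon/2\}|\ge\ell$. Fix a Euclidean norm on $\mathcal E$. For a finite set $S\subset[0,L]$, let $f_S$ be the unique element of least norm in $\{f\in\mathcal K:|f|\le\epsilon/2\text{ on }S\}$, whenever this set is nonempty.

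On the event in the statement, $f_\Pi$ exists. The convex sets
\[
\{f\in\mathcal K:\|f\|<\|f_\Pi\|\}\qquad\text{and}\qquad\{f\in\mathcal E:|f(T)|\le\epsilon/2\},\quad T\in\Pi,
\]
have empty intersection. By Helly's theorem, at most $m+1$ of them already have empty intersection. The first set must be among these, since all the others contain $f_\Pi$. So there is $S\subset\Pi$ with at most $m$ points and $f_S=f_\Pi$. In particular, $\Pi\setminus S$ avoids the set $\{|f_S|>\epsilon/2\}$, which depends only on $S$ and has measure at least $\ell$. By the multivariate Mecke formula \cite[Chapter~4]{LP}, the expected number of such sets $S$ is at most
\[
\sum_{k\le m}\frac{(\lambda'L)^k}{k!}\,\e^{-\lambda'\ell}\le(\lambda')^m\e^{L-\lambda'\ell}.\qedhere
\]
\end{proof}

\end{document}
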